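\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Hamilton-Jacobi Characterization of Robust Controlled Invariant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an infinite-horizon safety game, one player tries to keep a system in a compact set and the other tries to drive it out. Xue, Wang, Zhan, Fr\"anzle and Feng described the lower and upper robust controlled invariant sets of this game as zero level sets of the unique bounded viscosity solutions of two discounted Hamilton-Jacobi equations. We give a short, self-contained proof for dynamics with a one-sided Lipschitz constant $L$ and any discount rate $\gamma>0$. Existence follows from two identities for non-anticipative strategies. Uniqueness, among all bounded continuous functions, follows from one explicit barrier. The original statement also asserts that the solutions are Lipschitz for every $\gamma>0$. We show by an example that this is false, and prove the sharp replacement: their $\max\{1,L/\gamma\}$-th powers are locally Lipschitz.
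\end{abstract}

\begin{IEEEkeywords}
Differential Games; Viscosity Solutions; Comparison Principle; Invariant Sets
\end{IEEEkeywords}

\section{Introduction}
\label{intro}

A controller that must keep a system safe under unknown disturbances can be regarded as a player in a zero-sum differential game \cite{isaacs}. Hamilton-Jacobi reachability analysis represents the states from which this player wins as a level set of a value function, and finds that function by solving a partial differential equation \cite{mitchell,margellos}. The method is justified once the value function is known to solve the equation and to be its only solution.

The standard way to prove this is due to Evans and Souganidis \cite{es}, who combined the strategies of Elliott and Kalton \cite{ek} with the viscosity solutions of Crandall and Lions \cite{cl}; see \cite[Ch.~VIII]{bcd} for a textbook account. Games whose payoff is a maximum over time are treated in \cite{barron,serea}. For the infinite horizon, Xue, Wang, Zhan, Fr\"anzle and Feng \cite{xue} discount this maximum at a rate $\gamma>0$. Their main result \cite[Theorems~1 and~2]{xue} states that the lower and upper value functions, whose zero level sets are the two robust controlled invariant sets, are the unique bounded Lipschitz viscosity solutions of two Hamilton-Jacobi-Isaacs (HJI) equations. Their proof passes through dynamic programming, a four-part lemma on local strategies, two arguments by contradiction, and a doubling of variables with estimates on the maximum points. Related work follows the same route or quotes part of it. \cite{akametalu} verifies the viscosity inequalities for a similar discounted game by contradiction and cites uniqueness. \cite{li} adapts the textbook argument to a game with a target and bounded dynamics, and obtains Lipschitz continuity when $\gamma$ exceeds the Lipschitz constant of the dynamics. \cite{elhajj} notes the same threshold for one player and refers to the standard theory for the equation.

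In this paper we give a shorter proof of the result of \cite{xue}. We assume that the dynamics have a one-sided Lipschitz constant $L$, which is weaker than the global Lipschitz condition under which \cite{xue} works. Dynamic programming and a maximum in two variables are still present, but most of the work around them is removed, in two ways.
\begin{enumerate}
\item Strategies are constructed only in two identities that involve neither the dynamics nor the payoff (Lemmas~\ref{tower} and~\ref{static}). Both viscosity inequalities, for both games, are then read off from one first-order expansion. No finite covers or strict differential inequalities along trajectories are needed.
\item Uniqueness uses one barrier, a multiple of a power of $1+\|x\|^2+K\|x-y\|^2$, fixed independently of the two solutions. It absorbs the obstacle and the Hamiltonian with no error term. There is no need to estimate the maximum points, to pass to a limit in them, or to use a modulus of continuity of the solutions.
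\end{enumerate}
One assertion of \cite{xue} has to be corrected. If $\gamma<L$, the equations may have no bounded locally Lipschitz solution at all (Example~\ref{counter}). We prove existence, uniqueness and the level-set description for every $\gamma>0$, with uniqueness in the larger class of bounded continuous functions. We prove the Lipschitz assertion for $\gamma\ge L$, locally in general and globally if the constraint function is Lipschitz. For $\gamma<L$ the same holds for the power $L/\gamma$ of the solution.

The tools have precedents. Treating the value as a monotone operator with a tower property is familiar from stochastic control and games \cite{ln,bl}, and obtaining viscosity inequalities from monotonicity and an expansion on smooth functions is the principle of \cite{ln,bs}. Lemma~\ref{static} is a version of the local strategy lemma of \cite{es} with the state frozen. Comparison by a smooth supersolution of the doubled equation is an idea from Crandall, Ishii and Lions \cite{cil}, and small powers of $1+\|x\|^2$ serve for localization in \cite{bcd,xue}. Our contribution is the short argument assembled from them, together with the corrected regularity statement.

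Section~\ref{Pre} describes the game. Section~\ref{HJI} contains the proof. Section~\ref{examples} gives the counterexample and revisits the jet-engine model of \cite{xue}, and Section~\ref{con} concludes.

\section{Differential Game Formulation}
\label{Pre}

We write $\|\cdot\|$ for the Euclidean norm and $r_+=\max\{r,0\}$. The system is
\begin{equation}
\label{system}
\dot x(t)=f(x(t),u(t),d(t)),\qquad u(t)\in U,\quad d(t)\in D,
\end{equation}
where $U\subset\R^m$ and $D\subset\R^l$ are nonempty and compact. The map $f:\R^n\times U\times D\to\R^n$ is continuous, and locally Lipschitz in $x$ uniformly in $(u,d)$. The constraint function $h:\R^n\to\R$ is locally Lipschitz, $|h|\le M$, and the safe set $\mathcal X=\{h\le0\}$ is compact. Except in Remark~\ref{complete}, we assume that for some $L>0$
\begin{equation}
\label{osl}
(x-y)\cdot\big(f(x,u,d)-f(y,u,d)\big)\le L\|x-y\|^2\qquad\text{for all }x,y,u,d.
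\end{equation}
Taking $y=0$ gives
\begin{equation}
\label{growth}
2x\cdot f(x,u,d)\le c\,(1+\|x\|^2),\qquad c:=2L+\max_{u,d}\|f(0,u,d)\|.
\end{equation}

Let $\mathcal U$ and $\mathcal D$ be the sets of measurable maps from $[0,\infty)$ to $U$ and $D$, identified when they agree almost everywhere. A \emph{play} is a pair $\omega=(u,d)\in\mathcal U\times\mathcal D$. Given a play, $x_t$ and $y_t$ denote the trajectories of \eqref{system} starting at $x$ and $y$. By \eqref{osl}, \eqref{growth} and Gr\"onwall's inequality, they exist for all $t\ge0$ and
\begin{equation}
\label{gronwall}
\|x_t-y_t\|\le e^{Lt}\|x-y\|,\qquad 1+\|x_t\|^2\le e^{ct}(1+\|x\|^2).
\end{equation}

\begin{definition}
\label{strategy}
A map $\alpha:\mathcal D\to\mathcal U$ is a \emph{non-anticipative strategy} if, for each $s\ge0$, $d_1=d_2$ a.e.\ on $[0,s]$ implies $\alpha(d_1)=\alpha(d_2)$ a.e.\ on $[0,s]$. These maps form the set $\Gamma$. The maps $\beta:\mathcal U\to\mathcal D$ with the same property form the set $\Delta$.
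\end{definition}

\begin{definition}[\cite{xue}]
\label{sets}
The \emph{lower robust controlled invariant set} $\mathcal R^-$ consists of the states $x$ such that, for all $\epsilon>0$ and $T\ge0$, some $\alpha\in\Gamma$ ensures $h(x_t)\le\epsilon$ on $[0,T]$ in every play $(\alpha(d),d)$. The \emph{upper robust controlled invariant set} $\mathcal R^+$ consists of the states $x$ such that, for all $\epsilon>0$, $T\ge0$ and $\beta\in\Delta$, we have $h(x_t)\le\epsilon$ on $[0,T]$ in some play $(u,\beta(u))$.
\end{definition}

\begin{remark}
In \cite[Remark~1]{xue}, $f$ is modified away from $\mathcal X$ so as to be globally Lipschitz, and the uniqueness proof there uses the global constant. Condition \eqref{osl} covers that setting. For such a modification one may take $f(\pi(x),u,d)$, where $\pi$ is the projection onto a closed ball $B$ whose interior contains $\mathcal X$. This leaves $\mathcal R^\pm\subseteq\mathcal X$ unchanged, because a trajectory from $\mathcal X$ cannot leave $B$ while $h(x_t)<\min_{\partial B}h$.
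\end{remark}

\section{Characterization of $\mathcal R^{\pm}$ by HJI Equations}
\label{HJI}

For a bounded real function $G$ of the play, put
\[
E^-[G]=\inf_{\alpha\in\Gamma}\sup_{d\in\mathcal D}G(\alpha(d),d),\qquad
E^+[G]=\sup_{\beta\in\Delta}\inf_{u\in\mathcal U}G(u,\beta(u)).
\]
Fix $\gamma>0$. The payoff and the lower and upper value functions are
\[
J(x,\omega)=\sup_{t\ge0}e^{-\gamma t}h(x_t),\qquad V^\pm(x)=E^\pm[J(x,\cdot)].
\]
Since $e^{-\gamma t}h(x_t)\to0$, replacing $h$ by $h_+$ does not change $J$. In particular $0\le V^\pm\le M$.

We omit the superscript $\pm$ when an argument applies to either sign. Like any composition of suprema and infima, $E$ is monotone and satisfies
\begin{equation}
\label{commute}
E[\psi(G)]=\psi(E[G])\qquad\text{for every continuous nondecreasing }\psi:\R\to\R.
\end{equation}
Thus additive constants, positive factors, maxima with a constant, and positive powers of nonnegative payoffs all pass through $E$. This lets us transfer inequalities from single plays to the value.

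\begin{lemma}
\label{zero}
$\mathcal R^\pm=\{x\mid V^\pm(x)=0\}$.
\end{lemma}
\begin{IEEEproof}
Let $N_T=\max_{0\le t\le T}h_+(x_t)$. Definition~\ref{sets} says that $x\in\mathcal R$ if and only if $E[N_T]=0$ for all $T$. Applying $E$ to $e^{-\gamma T}N_T\le J\le\max\{N_T,Me^{-\gamma T}\}$ gives
\[
e^{-\gamma T}E[N_T]\le V(x)\le\max\{E[N_T],Me^{-\gamma T}\}\qquad\text{for all }T,
\]
which proves both inclusions.
\end{IEEEproof}

\begin{lemma}
\label{cont}
Let $q=\max\{1,L/\gamma\}$. Then $(V^\pm)^q$ is locally Lipschitz, and it is globally Lipschitz if $h$ is. In particular, $V^\pm$ is continuous.
\end{lemma}
\begin{IEEEproof}
With $k=(h_+)^q$ we have $J(x,\omega)^q=\sup_te^{-q\gamma t}k(x_t)$. If $h$ is Lipschitz, then so is $k$, say with constant $C$. By \eqref{gronwall} and $q\gamma\ge L$,
\begin{equation}
\label{lip}
e^{-q\gamma t}k(x_t)\le e^{-q\gamma t}k(y_t)+C\|x-y\|.
\end{equation}
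Taking the supremum in $t$ and applying $E$ gives $V(x)^q\le V(y)^q+C\|x-y\|$.

For locally Lipschitz $h$, let $B$ be any closed ball whose interior contains $\mathcal X$. Choose $T\ge0$ with $Me^{-\gamma T}\le\min_{\partial B}h$, and a ball $B'$ containing all states reachable from $B$ within time $T$. If $x\in B$ and $x_t\notin B'$, then $x_s\in\partial B$ for some $s<t-T$, so $e^{-\gamma t}h_+(x_t)\le e^{-\gamma s}h_+(x_s)$. Hence only times with $x_t\in B'$ matter in $J(x,\omega)$. As $k$ is bounded and locally Lipschitz, there is $C$ with $|k(z)-k(z')|\le C\|z-z'\|$ for all $z\in B'$ and $z'\in\R^n$. So \eqref{lip} holds at those times, and the same conclusion follows for $x,y\in B$.
\end{IEEEproof}

The next two lemmas concern strategies alone. It suffices to prove them for $E^-$, because $G\mapsto-E^+[-G]$ is the operator $E^-$ with the roles of $U$ and $D$ exchanged. For a fixed $t>0$, let $a\oplus a'$ be the signal equal to $a$ on $[0,t)$ and to $a'(\cdot-t)$ afterwards. A subscript on $E$ names the play on which it acts.

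\begin{lemma}
\label{tower}
For every bounded $G$, $\;E[G]=E_\omega\big[E_{\omega'}[G(\omega\oplus\omega')]\big]$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal D_t$ and $\Gamma_t$ be the analogues of $\mathcal D$ and $\Gamma$ on $[0,t)$. A map $\alpha$ is non-anticipative exactly when it has the form
\[
\alpha(d\oplus d')=\bar\alpha(d)\oplus\alpha_d(d'),\qquad d\in\mathcal D_t,\ d'\in\mathcal D,
\]
with $\bar\alpha\in\Gamma_t$ (Definition~\ref{strategy} for $s\le t$) and $\alpha_d\in\Gamma$ for each $d$ (Definition~\ref{strategy} for $s>t$). The strategies $\alpha_d$ can be chosen separately for each $d$, so the infimum over them passes inside the supremum over $d$:
\begin{align*}
E^-[G]&=\inf_{\bar\alpha}\,\inf_{(\alpha_d)}\,\sup_{d}\,\sup_{d'}\,G\big(\bar\alpha(d)\oplus\alpha_d(d'),\,d\oplus d'\big)\\
&=\inf_{\bar\alpha}\,\sup_{d}\,E^-_{\omega'}\big[G\big((\bar\alpha(d),d)\oplus\omega'\big)\big].
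\end{align*}
This is the claim, since $\omega\oplus\omega'$ depends on $\omega$ only through its restriction to $[0,t)$, and $\alpha\mapsto\bar\alpha$ maps $\Gamma$ onto $\Gamma_t$.
\end{IEEEproof}

\begin{lemma}
\label{static}
Let $g:U\times D\to\R$ be continuous and $G=\int_0^tg(u(s),d(s))\,ds$. Then
\[
E^-[G]=t\max_{d\in D}\min_{u\in U}g(u,d),\qquad E^+[G]=t\min_{u\in U}\max_{d\in D}g(u,d).
\]
\end{lemma}
\begin{IEEEproof}
Let $b=\max_d\min_ug$. A constant $d$ attaining the maximum shows that $E^-[G]\ge tb$. Conversely, fix $\epsilon>0$ and a dense sequence in $U$. For $d\in D$, let $\nu(d)$ be the first term $u$ of the sequence with $g(u,d)<b+\epsilon$. The map $\nu$ is Borel, so $\alpha(d)=\nu\circ d$ belongs to $\Gamma$, and it shows that $E^-[G]\le t(b+\epsilon)$.
\end{IEEEproof}

The equations of \cite{xue} are
\begin{equation}
\label{hji}
\min\{\gamma V(x)-H^\pm(x,\nabla V(x)),\ V(x)-h(x)\}=0,
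\end{equation}
where
\[
H^-(x,p)=\max_{d\in D}\min_{u\in U}p\cdot f(x,u,d),\qquad H^+(x,p)=\min_{u\in U}\max_{d\in D}p\cdot f(x,u,d).
\]
The left side of \eqref{hji} has the same sign as $V-\max\{h,H/\gamma\}$, so the usual definition \cite{bcd} reads as follows.

\begin{definition}
\label{viscosity}
A continuous function $W$ is a \emph{viscosity subsolution} of \eqref{hji} if
\[
W(x)\le\max\{h(x),\,\gamma^{-1}H(x,\nabla v(x))\}
\]
whenever $v\in C^\infty(\R^n)$ and $W-v$ has a local maximum at $x$. It is a \emph{viscosity supersolution} if the reverse inequality holds at every local minimum of $W-v$, and a \emph{viscosity solution} if it is both.
\end{definition}

\begin{theorem}
\label{exist}
Under the assumptions of Section~\ref{Pre}, for every $\gamma>0$, $V^\pm$ is a viscosity solution of \eqref{hji} with Hamiltonian $H^\pm$.
\end{theorem}
\begin{IEEEproof}
Fix $x$, and write $S_tw=E[e^{-\gamma t}w(x_t)]$ for continuous $w$. As $t\downarrow0$, we have $\max_{s\le t}\|x_s-x\|\to0$ uniformly over plays, because $f$ is locally bounded. The error terms below are therefore uniform over plays and pass through $E$.

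Let $m_t=\max_{s\le t}e^{-\gamma s}h(x_s)$, so that $J(x,\omega\oplus\omega')=\max\{m_t,e^{-\gamma t}J(x_t,\omega')\}$. Lemma~\ref{tower} and \eqref{commute} give $V(x)=E[\max\{m_t,e^{-\gamma t}V(x_t)\}]$. Since $h(x)\le m_t\le h(x)+o(1)$,
\begin{equation}
\label{dpp}
\max\{h(x),S_tV\}\le V(x)\le\max\{h(x)+o(1),S_tV\}.
\end{equation}
Let $v$ be smooth, normalized by $v(x)=V(x)$. By the chain rule,
\[
e^{-\gamma t}v(x_t)=(1-\gamma t)V(x)+\int_0^t\nabla v(x)\cdot f(x,u(s),d(s))\,ds+o(t).
\]
Lemma~\ref{static} turns this into
\[
S_tv=V(x)-at+o(t),\qquad a:=\gamma V(x)-H(x,\nabla v(x)).
\]
If $V-v$ has a local minimum at $x$, then \eqref{dpp} gives $V(x)\ge h(x)$ and, for small $t$, $V(x)\ge S_tV\ge S_tv$. Hence $a\ge0$. If $V-v$ has a local maximum at $x$ and $V(x)>h(x)$, then \eqref{dpp} gives $V(x)\le S_tV\le S_tv$ for small $t$. Hence $a\le0$. These are the two conditions of Definition~\ref{viscosity}.
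\end{IEEEproof}

\begin{theorem}
\label{unique}
Under the assumptions of Section~\ref{Pre}, for every $\gamma>0$, any bounded continuous subsolution $W_1$ and supersolution $W_2$ of \eqref{hji} satisfy $W_1\le W_2$. Hence $V^\pm$ is the only bounded continuous viscosity solution. If $\gamma\ge L$, this solution is locally Lipschitz, and it is globally Lipschitz if $h$ is.
\end{theorem}
\begin{IEEEproof}
Fix $\delta>0$. For $K\ge1$, and $c$ as in \eqref{growth}, let
\[
Q(x,y)=1+\|x\|^2+K\|x-y\|^2,\qquad\Psi=\delta\,Q^{\gamma/c}.
\]
The function $\Psi$ is smooth and positive, and tends to infinity as $\|x\|+\|y\|\to\infty$. The compact sets $\{(x,y)\mid h(x)-h(y)\ge\Psi(x,y)\}$ decrease as $K$ grows. Their intersection is empty, since they miss the diagonal and $\Psi\to\infty$ off the diagonal as $K\to\infty$. So one of them is empty, and we fix $K$ such that
\begin{equation}
\label{obstacle}
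h(x)\le h(y)+\Psi(x,y)\qquad\text{for all }x,y.
\end{equation}
By \eqref{osl} and \eqref{growth}, $\nabla_xQ\cdot f(x,u,d)+\nabla_yQ\cdot f(y,u,d)\le cQ$. Multiplying by $\gamma\Psi/(cQ)$ gives
\[
\nabla_x\Psi\cdot f(x,u,d)\le-\nabla_y\Psi\cdot f(y,u,d)+\gamma\Psi
\]
for all $(u,d)$, and therefore
\begin{equation}
\label{ham}
H(x,\nabla_x\Psi)\le H(y,-\nabla_y\Psi)+\gamma\Psi.
\end{equation}

Let $(x,y)$ maximize $W_1(x)-W_2(y)-\Psi(x,y)$. We test $W_1$ with $\Psi(\cdot,y)$, apply \eqref{obstacle} and \eqref{ham}, and test $W_2$ with $-\Psi(x,\cdot)$:
\[
W_1(x)\le\max\{h(x),\gamma^{-1}H(x,\nabla_x\Psi)\}
\le\max\{h(y),\gamma^{-1}H(y,-\nabla_y\Psi)\}+\Psi
\le W_2(y)+\Psi.
\]
The maximum is thus at most zero. On the diagonal this says that $W_1(z)-W_2(z)\le\delta(1+\|z\|^2)^{\gamma/c}$ for all $z$. As $\delta$ is arbitrary, $W_1\le W_2$. The other assertions follow from Theorem~\ref{exist} and Lemma~\ref{cont}.
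\end{IEEEproof}

This completes the proof of the main result. The relation between the two games \cite[Theorem~3]{xue} follows at once.

\begin{theorem}
\label{order}
Under the assumptions of Section~\ref{Pre}, $V^-\le V^+$ and $\mathcal R^+\subseteq\mathcal R^-$. Both are equalities if $H^-=H^+$.
\end{theorem}
\begin{IEEEproof}
Since $H^-\le H^+$, the function $V^-$ is a subsolution of the equation for $V^+$, and it is a solution if $H^-=H^+$. Apply Theorem~\ref{unique} and Lemma~\ref{zero}.
\end{IEEEproof}

\begin{remark}
\label{complete}
One may prefer to leave $f$ unmodified and assume, in place of \eqref{osl}, only that all trajectories exist for all $t\ge0$. Lemma~\ref{zero} is unaffected, and $V^\pm$ is still the only bounded continuous viscosity solution. For this extension alone we quote an outside result: if $f$ is continuous and locally Lipschitz in $x$ uniformly over a compact input set, and all trajectories exist for all $t\ge0$, then the states reachable from a compact set within a finite time form a bounded set \cite[Proposition~5.1]{lsw}.

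Fix a ball $B_0$ and $T>0$. Let $B$ be a ball containing $\mathcal X$ and all states reachable from $B_0$ within time $T$. Take a smooth compactly supported $\chi:\R^n\to[0,1]$ equal to $1$ within distance $1$ of $B$, and put $\tilde h=\min\{M,h+2M\operatorname{dist}(\cdot,B)\}$. The data $(\chi f,h)$ and $(\chi f,\tilde h)$ satisfy the assumptions of Section~\ref{Pre} and have Hamiltonian $\chi H$. Their values $V_1$ and $V_2$ are within $Me^{-\gamma T}$ of $V$ on $B_0$. Hence $V$ is continuous, and the proof of Theorem~\ref{exist} applies unchanged.

Now let $W$ be a bounded continuous solution, with $M$ chosen so that $|W|\le M$. Wherever $\chi<1$ we have $h>0$ and $\tilde h=M$. The first fact gives $\max\{h,\chi H/\gamma\}\le\max\{h,H/\gamma\}$, so $W$ is a supersolution for $(\chi f,h)$. The second, with $\tilde h\ge h$, makes $W$ a subsolution for $(\chi f,\tilde h)$. Theorem~\ref{unique} gives $V_1\le W\le V_2$. As $B_0$ and $T$ are arbitrary, $W=V$.
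\end{remark}

\section{Examples}
\label{examples}

The first example shows that the restriction on $\gamma$ in the Lipschitz assertion cannot be removed. The second applies the results to the model studied in \cite{xue}.

\begin{example}
\label{counter}
\textbf{No Lipschitz solution.} Let $n=1$, $f(x,u,d)=Lx$ and $h(x)=\min\{|x|-1,1\}$. Both functions are globally Lipschitz, $h$ is bounded, and $\mathcal X=[-1,1]$. Let $0<\gamma<L$. Then $V^\pm(0)=0$, and for $0<|x|\le1$ the substitution $r=|x|e^{Lt}$ gives
\[
V^\pm(x)=|x|^{\gamma/L}\sup_{r\ge|x|}r^{-\gamma/L}\min\{r-1,1\}=(|x|/2)^{\gamma/L},
\]
the supremum being attained at $r=2$. This function is not Lipschitz near $0$. By Theorem~\ref{unique}, equation \eqref{hji} has no bounded locally Lipschitz viscosity solution. The example also shows that the exponent $q$ in Lemma~\ref{cont} cannot be lowered.

Thus \cite[Lemma~3]{xue} and the Lipschitz assertion of \cite[Theorem~2]{xue} fail for small $\gamma$. In the proof of that lemma, the horizon $T$, and with it the Lipschitz constant, depends on an error $\epsilon$ that is later sent to zero. A global Lipschitz bound also needs a global hypothesis on $h$, since $V^\pm=h_+$ when $f=0$.
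\end{example}

\begin{example}
\textbf{Moore-Greitzer jet engine.} The model in \cite{xue} is
\[
\dot z_1=-z_2-\tfrac32z_1^2-\tfrac12z_1^3+d,\qquad \dot z_2=(0.8076+u)z_1-0.9424z_2,
\]
with $|u|\le0.01$, $|d|\le0.02$ and $h=\sigma/(1+\sigma^2)$, where $\sigma=\|z\|^2-\frac14$. The vector field is not globally Lipschitz. However, the symmetric part of its Jacobian has diagonal entries $-3z_1-\frac32z_1^2\le\frac32$ and $-0.9424$, and off-diagonal entries of modulus at most $0.1012$. So \eqref{osl} holds with $L=1.61$, without any modification of $f$. The inputs occur in separate summands, so $H^-=H^+$, and $h$ has a bounded gradient. By Theorems~\ref{unique} and~\ref{order}, $V^-=V^+$ is the only bounded continuous solution of \eqref{hji} for every $\gamma>0$, and it is globally Lipschitz for $\gamma\ge1.61$.
\end{example}

\section{Conclusion}
\label{con}

For one-sided Lipschitz dynamics and any positive discount rate, we derived the Hamilton-Jacobi characterization of the lower and upper robust controlled invariant sets from two identities for strategies and one barrier. The solutions are unique among bounded continuous functions. They are locally Lipschitz when $\gamma\ge L$; for smaller $\gamma$ this can fail, but it holds for their power $L/\gamma$. The zero level sets do not depend on $\gamma$, so a computation that needs a locally Lipschitz solution can always use $\gamma\ge L$.

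\end{document}
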